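# The Cost of Kernel Tests for $d$-Variable Interactions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how hard it is to evaluate, to approximate, and to test with the kernel embedding of the Streitberg interaction measure on $d$ variables. Existing methods enumerate partitions of the variables, at a cost superexponential in $d$. We make three contributions. First, exact evaluation of the statistic is #P-hard and #W[1]-hard, even for Gaussian kernels on the real line. Second, the statistic can be approximated to small relative error in time $4^d\,\mathrm{poly}(d,n)$, and exponential dependence on $d$ is unavoidable under the Exponential Time Hypothesis. Third, neither obstruction applies to testing. For arbitrary bounded kernels with feature diameters $D_j$, the minimax separation from the hypothesis of no interaction is $n^{-1/2}\,d!\prod_j(D_j/\pi)$, up to a factor subexponential in $d$. A test with finite-sample level attains this rate in expected time polynomial in $d$ and $n$.

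## 1 INTRODUCTION

Kernel embeddings turn many questions about dependence into calculations with Gram matrices. Given $n$ observations, dependence between two variables (Gretton et al., 2005), joint dependence among several (Pfister et al., 2018) and the Lancaster interaction of three (Sejdinovic et al., 2013) can all be measured in time quadratic in $n$.

With four or more variables, the Lancaster measure can be nonzero when the distribution splits into independent groups. The measure of Streitberg (1990) corrects this by summing over all partitions of the variables. Sejdinovic et al. (2013) pointed to the size of this sum as the obstacle to extending their test. Liu et al. (2023) constructed the test for general $d$ and showed that centring removes the partitions containing a singleton, which leaves $d^{(1-o(1))d}$ of them. Liu et al. (2025) dispense with permutations in the calibration but retain the sum over partitions. The same sum defines the kernelized cumulants of Bonnier et al. (2023). These works leave open whether a Streitberg test can run in time polynomial in $d$ and $n$. To our knowledge, neither a hardness result for the statistic nor the optimal dependence of the sample size on $d$ was known.

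In this paper we show that the answer depends on the accuracy required. The running-time lower bounds below assume the Exponential Time Hypothesis (ETH).

| Task | Achievable | Impossible |
|---|---|---|
| Exact evaluation | $f(d)\,n^{O(d)}$, from the definition | $f(d)\,n^{o(d/\log d)}$ |
| Relative approximation | $4^d\,\mathrm{poly}$ | $2^{o(d)}\,\mathrm{poly}$ |
| Testing | $\mathrm{poly}(d,n)$ | improving our separation by more than $e^{O(d^{2/3}\log d)}$, in any time |

The last line takes the most work. Sampling partitions at random is fast, but it ignores an exponential amount of cancellation between them. We instead stack the $d$ feature maps and split off $O(d^{2/3})$ principal components. In those directions, a Cauchy integral of the cumulant generating function captures the cancellation. We show that the remaining directions contribute a geometrically decaying series.

Several ingredients are borrowed. Isolating one hard term of a sum by interpolation follows Curticapean et al. (2017). Estimating a tensor norm with product sketches goes back to Indyk and McGregor (2008) and Braverman et al. (2010), and Brand et al. (2018) obtain a similar $4^d$ bound for counting paths. Dimant et al. (2022) showed that polarisation loses only a subexponential factor in fixed complex dimension. To control sampling error we use the technique that Rubenstein et al. (2016) applied for $d=3$: we separate a population-centred term from a small remainder in the Hilbert space, which avoids a Hoeffding decomposition of the statistic.

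**OUTLINE:** Section 2 defines the test and states the main results. Section 3 constructs the sampler behind the test and gives its level, power and optimality. Section 4 works out two examples used in the lower bounds, and Section 5 discusses what remains open. The main proofs are in Section 6, and the rest are in the Supplementary material.

## 2 STREITBERG INTERACTION TEST

### 2.1 KERNEL NOTATION

Let $X=(X_1,\dots,X_d)$ have law $P$, where $d\ge2$. Each variable has a bounded measurable kernel $k_j$ with separable reproducing kernel Hilbert space $\mathcal F_j$ and feature map $\phi_j$. We write

$$D_j=\sup_{x,x'}\|\phi_j(x)-\phi_j(x')\|,\qquad R_d=d!\prod_{j=1}^d\frac{D_j}{\pi},$$

and assume that $D_j>0$. For a Gaussian kernel on $\mathbb R$, $D_j=\sqrt2$.

Tensor products carry the Hilbert–Schmidt norm, and their factors are always arranged in index order. On a complexified space, $S\cdot S'$ is the *bilinear* extension of the inner product and $\|S\|$ is the Hermitian norm.

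### 2.2 STREITBERG INTERACTION

Put $\mu(s)=(-1)^{s-1}(s-1)!$. The Streitberg interaction is the signed measure

$$\Delta_SP=\sum_\sigma\mu(|\sigma|)\prod_{B\in\sigma}P_B,$$

where $\sigma$ ranges over the partitions of $[d]$ and $P_B$ is the marginal on $B$. It vanishes whenever $P$ factorises into independent groups.

The joint cumulant of bounded random vectors is

$$\operatorname{cum}(Y_1,\dots,Y_d)=\sum_\sigma\mu(|\sigma|)\bigotimes_{B\in\sigma}\mathbb E\bigotimes_{j\in B}Y_j.\tag{1}$$

It is multilinear, and for $d\geq2$ it is unchanged when a constant is added to an argument. In finite dimensions it is the mixed derivative at zero of $\log\mathbb E\exp(\sum_jt_j\cdot Y_j)$. These facts remain true if $\mathbb E$ is a finite sum with complex weights adding to one. Since $\sum_\sigma|\mu(|\sigma|)|\le d^d$, we also have

$$\|\operatorname{cum}(Y_1,\dots,Y_d)\|\le d^d\prod_j\sup\|Y_j\|.\tag{2}$$

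The embedding of $\Delta_SP$ and the *Streitberg statistic* are

$$\kappa(P)=\operatorname{cum}\big(\phi_1(X_1),\dots,\phi_d(X_d)\big),\qquad T_n=\|\kappa(P_n)\|^2,$$

where $P_n$ is the empirical measure. If the product kernel is characteristic, as it is for Gaussian kernels, then $\kappa(P)=0$ exactly when $\Delta_SP=0$.

### 2.3 TESTING PROCEDURE

From $n$ *i.i.d.* observations we wish to distinguish

$$\mathcal H_0:\ \Delta_SP=0\qquad\text{from}\qquad\mathcal H_1(\varepsilon):\ \|\kappa(P)\|\ge\varepsilon.$$

A test has *separation* $\varepsilon$ at level $\alpha$ if both error probabilities are at most $\alpha$, uniformly over these hypotheses. Our null contains every factorising law, and also the laws that have no interaction without factorising. We will reject when a randomised estimate of $T_n$ is large.

Upper bounds on time count operations on real numbers. Kernel evaluations, elementary functions and scalar random draws have unit cost, and an $n\times n$ spectral decomposition costs $O(n^3)$. Lower bounds concern Turing machines with rational data. We use ETH in the form that 3-SAT with $m$ clauses cannot be decided in time $2^{o(m)}$ (Impagliazzo et al., 2001).

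### 2.4 MAIN RESULTS

Our first result shows that no rearrangement of the sum over partitions is likely to make it tractable.

**Theorem 1.** *Let every $k_j$ be the kernel $e^{-(x-y)^2/2}$ on $\mathbb R$.*

*(a) Computing $T_n$ to within $n^{-2d}/3$ is #W[1]-hard with parameter $d$, even for integer data with $O(\log n)$ bits per entry. Under ETH it cannot be done in time $f(d)\,n^{o(d/\log d)}$ for any computable $f$.*

*(b) Even when $n=O(d)$, computing $T_n$ to $3d^4$ binary places is #P-hard, and approximating it within a factor $2^{d^2}$ is NP-hard. Under ETH, the latter cannot be done in time $2^{o(d)}$ times a polynomial in the input length. The randomised version of ETH excludes randomised algorithms with this running time.*

*Proof.* See Section 6. ∎

Part (b) leaves room for a single exponential, and this is attained.

**Theorem 2.** *For any kernels, any data and any $\epsilon\in(0,1)$, a randomised algorithm returns a number in $[(1-\epsilon)T_n,(1+\epsilon)T_n]$ with probability at least $3/4$, in time*

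$$O\big(dn^3+\epsilon^{-2}\,[\,2^d\,dn^2+4^d\,d(n+d)\,]\big).$$

The proof uses the following standard facts, which we verify in Supplementary material A.1.

**Lemma 1.** *(a) Let $S,S'$ be complex tensors of order $s$ on the same finite-dimensional spaces, and let $\gamma_1,\dots,\gamma_s$ be independent standard complex Gaussian vectors. Put $Z=S\cdot\bigotimes_j\gamma_j$ and $Z'=S'\cdot\bigotimes_j\bar\gamma_j$. Then*

$$\mathbb EZZ'=S\cdot S',\qquad\mathbb E|Z|^2=\|S\|^2,\qquad\mathbb E|Z|^4\le2^s\|S\|^4.$$

*(b) The joint cumulant of $s\geq1$ complex scalar variables on $n$ points, with complex weights adding to one, can be computed in time $O(2^ss(n+s))$.*

*Proof. (Theorem 2)* Replace $\mathcal F_j$ by the span of the $n$ observed features. Diagonalising the Gram matrices gives coordinates for these spaces in time $O(dn^3)$. By multilinearity, $Z=\kappa(P_n)\cdot\bigotimes_j\gamma_j$ is the empirical cumulant of the scalar variables $\gamma_j\cdot\phi_j(X_j)$. One draw of $Z$ therefore costs $O(dn^2+2^dd(n+d))$. The variable $|Z|^2$ has mean $T_n$ and variance at most $2^dT_n^2$. Average $\lceil4\cdot2^d/\epsilon^2\rceil$ copies and apply Chebyshev's inequality. ∎

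A test only needs $T_n$ to an additive accuracy comparable with the sampling error. Our central result identifies the scale of $\kappa$ and gives a fast estimator at that scale. Set

$$\delta=\tfrac12d^{-1/3},\qquad r=\lceil10^{18}d^{2/3}\rceil,\qquad L_d=\frac{25\,(d+1)^r}{\delta\,(1-\delta)^d},\qquad\Lambda_d=L_dR_d.$$

Thus $\log L_d=O(d^{2/3}\log d)$.

**Theorem 3.** *For all bounded kernels,*

$$R_d/d\ \le\ \sup_P\|\kappa(P)\|\ \le\ \Lambda_d.$$

*Moreover, for any data and after $O(dn^3)$ preprocessing, one can draw in expected time $O(d^3n^2)$ a complex random variable $W$ with*

$$\mathbb EW=T_n,\qquad\mathbb E|W|^2\le\Lambda_d^4.$$

*Proof.* We outline the argument here and give it in full in Section 6. We write $\kappa(P_n)$ as the mean of a random tensor $U$ which has rank one in all but a geometrically distributed number of its factors. The constant $\pi$ enters because a moment generating function cannot vanish while the imaginary part of its exponent varies by less than $\pi$. The variable $W$ estimates $U\cdot U'$ for two independent copies, using Lemma 1 on the few exceptional factors. ∎

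> **Algorithm 1** Test $\mathcal H_0$
>
> **Input:** the $d$ Gram matrices, the diameters $D_j$, the level $\alpha$.
>
> 1. Draw $n^2$ independent copies of $W$ according to (5) below.
> 2. Let $\hat T$ be the real part of their average, and put $\hat S=\max(\hat T,0)^{1/2}$.
> 3. Reject $\mathcal H_0$ if $\hat S>\tau:=9d^2\Lambda_d/\sqrt{\alpha n}$.

## 3 THE TILTED SAMPLER

In this section we construct $W$ and state the statistical guarantees of Algorithm 1. In Sections 3.1 and 3.2 the data are fixed, and $\mathbb E_n$ denotes the empirical average. Each $\mathcal F_j$ is replaced by the span of the observed features. By rescaling the kernels we may take $D_j=1$.

### 3.1 PRINCIPAL COMPONENTS AND COMPLEX TILTS

Stack the centred features into

$$\Phi=d^{-1/2}\big(\phi_j(X_j)-\mathbb E_n\phi_j(X_j)\big)_{j\le d}\ \in\ \mathcal F=\textstyle\bigoplus_j\mathcal F_j.$$

The values of $\Phi$ have diameter at most one and mean zero, so $\|\Phi\|\le1$. If $\Phi\equiv0$ we take $W=0$, and from now on we exclude this case.

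Let $M_j$ be $\sqrt d$ times the projection onto $\mathcal F_j$. Then $M_j\Phi$ is the $j$th centred feature, and

$$\sum_jM_j^*M_j=dI.\tag{3}$$

Let $V$ be the span of the $r$ leading eigenvectors of the covariance of $\Phi$, or its whole range if the rank is smaller. Write $\Phi=\xi+\zeta$ with $\xi\in V$ and $\zeta\perp V$. The covariance has trace at most one, so for every complex vector $v$,

$$\mathbb E_n|v\cdot\zeta|^2\le\|v\|^2/r.\tag{4}$$

For $v$ in the complexification $V_{\mathbb C}$, define the tilt

$$w_v=e^{v\cdot\xi}/\mathbb E_ne^{v\cdot\xi}.$$

For nonempty $A\subseteq[d]$, let $G_A(v)$ be the joint cumulant of $(M_j\zeta)_{j\in A}$ under the weighted average $\mathbb E_n[w_v\,\cdot\,]$. Let $G_\emptyset(v)$ be the principal logarithm of $\mathbb E_ne^{v\cdot\xi}$. Finally, put $\rho=\pi(1-\delta)$.

**Lemma 2.** *Each $G_A$ is holomorphic on $\|v\|<\pi$. For $\|v\|\le\rho$ and $0\le\ell\le d$,*

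$$\binom d\ell^{-1}\sum_{|A|=\ell}\|G_A(v)\|^2\le e^\ell\Big(\frac{7\,\ell!}{\delta\,16^\ell}\Big)^2.$$

*Proof.* See Section 6. ∎

### 3.2 GENERATING $W$

Draw $\ell\in\{0,\dots,d\}$ with probability $p_\ell\propto2^{-\ell}$, so that $2^{-\ell-1}\le p_\ell\le2^{-\ell}$. Draw a uniform subset $A$ of size $\ell$, and an independent uniform unit vector $u\in V_{\mathbb C}$. With $m=d-\ell$, put

$$N_m=\binom{m+\dim V-1}{m},\qquad c=\frac{d!\,N_m}{p_\ell\,\ell!\,\rho^m},\qquad U=c\,G_A(\rho\bar u)\otimes\bigotimes_{j\notin A}M_ju.$$

The tensor $U$ is never formed explicitly. Let primes denote an independent copy, and define vectors as follows.

- For $j\in A\cap A'$, draw a standard complex Gaussian $\gamma_j$ in the complexification of $\mathcal F_j$, and set $y_j=\gamma_j$ and $y'_j=\bar\gamma_j$.
- For $j\in A\setminus A'$, set $y_j=M_ju'$.
- For $j\in A'\setminus A$, set $y'_j=M_ju$.

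The estimator is

$$W=cc'\Big[G_A(\rho\bar u)\cdot\bigotimes_{j\in A}y_j\Big]\Big[G_{A'}(\rho\bar u')\cdot\bigotimes_{j\in A'}y'_j\Big]\prod_{j\notin A\cup A'}(M_ju)\cdot(M_ju').\tag{5}$$

### 3.3 CONTROL OF TYPE I AND TYPE II ERRORS

The bound on the range of $\kappa$ also controls the sampling error.

**Lemma 3.** *For every $P$, $\ \mathbb E\|\kappa(P_n)-\kappa(P)\|^2\le64\,d^4\Lambda_d^2/n$.*

**Theorem 4.** *Algorithm 1 runs in expected time $O(d^3n^4)$. For every $n$, its Type I error is at most $\alpha$ on $\mathcal H_0$, and its Type II error is at most $\alpha$ whenever*

$$\|\kappa(P)\|\ge18\,d^2L_d\,R_d/\sqrt{\alpha n}.$$

*Its power tends to one as $n\to\infty$ against every fixed $P$ with $\kappa(P)\ne0$.*

*Proof.* See Supplementary material A.2 for both statements. ∎

### 3.4 OPTIMALITY OF TESTING PROCEDURE

**Theorem 5.** *For any bounded kernels, any $n$ and any $\alpha\le1/4$, no test has separation $R_d/(8d\sqrt n)$ at level $\alpha$. This remains true if the null is restricted to factorising laws.*

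*Proof.* See Supplementary material A.3. ∎

For fixed $\alpha\leq 1/4$, the minimax separation is therefore

$$\frac{d!}{\sqrt n}\prod_{j=1}^d\frac{D_j}{\pi}\ \times\ e^{O(d^{2/3}\log d)},$$

uniformly in $n$ and in the kernels, whether or not tests must run in polynomial time.

## 4 EXAMPLES

### 4.1 LOCAL PARITY CONSTRAINTS

This example shows that a single empirical cumulant can count the solutions of a formula.

Take a CNF formula in which every clause has at most three literals and every variable has between one and three occurrences. Let $[d]$ index its variables, its clauses and its occurrences of literals. Form a family $\mathcal S$ of subsets of $[d]$ containing:

- for each variable and each truth value, the variable together with those of its occurrences which that value makes false;
- for each clause and each nonempty set of its occurrences, the clause together with that set.

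A partition of $[d]$ into members of $\mathcal S$ chooses a value for each variable. It must then use, for each clause, the set of its true occurrences, and this set must be nonempty. Such partitions therefore correspond bijectively to satisfying assignments. They all have $s$ blocks, where $s\le d$ is the number of variables plus the number of clauses. Also $|\mathcal S|\le7d$, and each member of $\mathcal S$ has at most four elements.

For each $B\in\mathcal S$, take the vectors that vanish outside $B$ and have entries $\pm1$ with product one on $B$. Repeat them equally to obtain eight observations, so that $n=8|\mathcal S|$. For nonempty $C\subseteq[d]$, the average of $\prod_{j\in C}X_j$ over these eight observations is $\mathbf 1\{C=B\}$. By (1), the empirical cumulant of the scalar variables is

$$\kappa_0=\mu(s)\,|\mathcal S|^{-s}\times\#\{\text{satisfying assignments}\}.\tag{6}$$

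### 4.2 A COMMON COIN

This example shows that the scale $R_d$ is reached when all variables copy one coin.

Let $c_d(p)$ be the $d$th cumulant of a Bernoulli$(p)$ variable. It is a polynomial in $p$ of degree at most $d$, and $c_{d+1}=p(1-p)c_d'$. For even $d$, the product formula $\cosh(t/2)=\prod_{i\ge1\text{ odd}}(1+t^2/(\pi i)^2)$ gives

$$|c_d(1/2)|=2(d-1)!\,\pi^{-d}\sum_{i\ge1\text{ odd}}i^{-d}\ \ge\ 2(d-1)!\,\pi^{-d}.$$

For odd $d$, Bernstein's inequality for polynomials on $[0,1]$ gives

$$2d\max_p|c_d(p)|\ge|c_d'(1/2)|=4|c_{d+1}(1/2)|\ge8\,d!\,\pi^{-d-1}.$$

In both cases,

$$\max_p|c_d(p)|\ge(d-1)!\,\pi^{-d}.\tag{7}$$

Choose points $x_j^0,x_j^1$ and let $X_j=x_j^C$, where $C\sim\text{Bernoulli}(p)$. Then

$$\kappa(P)=c_d(p)\bigotimes_j\big(\phi_j(x_j^1)-\phi_j(x_j^0)\big).$$

Optimising over $p$ and the points gives $\sup_P\|\kappa(P)\|\ge R_d/d$.

## 5 DISCUSSION AND FUTURE RESEARCH

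We have shown that the Streitberg statistic is hard to compute, while its test can be carried out in polynomial time at the minimax exponential rate. The two facts are compatible because the hard instances store their information far below the worst-case sampling error.

Theorem 4 is a statement about rates. The constant in $r$ is very large, and at moderate $d$ the estimator of Theorem 2 is the one to use. It would be desirable to replace $L_d$ by a polynomial in $d$. We also do not know the best base of the exponential in Theorem 2. The factor $\log d$ in Theorem 1(a) is inherited from the lower bound for subgraph isomorphism.

## 6 PROOFS

We first prove Lemma 2 and Theorem 3, and then Theorem 1.

*Proof. (Lemma 2)*

Let $\|v\|<\pi$. The imaginary part of $v\cdot\xi$ has mean zero and lies in an interval of length at most $\|v\|$. The values of $e^{v\cdot\xi}$ therefore lie in a convex sector which avoids $(-\infty,0]$, and so does their mean. This proves holomorphy.

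Now let $\|v\|\le\rho$. Projecting onto the bisector of the sector and applying Jensen's inequality gives

$$|\mathbb E_ne^{v\cdot\xi}|\ge\cos(\rho/2)\,\mathbb E_ne^{\operatorname{Re}v\cdot\xi}\ge\sin(\pi\delta/2)\ge\delta.$$

Since $|v\cdot\xi|\le\pi$, it follows that $|w_v|\le e^\pi/\delta$ and

$$|G_\emptyset(v)|\le2\pi+\log(1/\delta)\le7/\delta.$$

This settles the case $\ell=0$.

Let $S$ be a unit tensor of order $i\ge1$. Applying (4) to its first factor and $\|\zeta\|\le1$ to the others, we obtain

$$\mathbb E_n|S\cdot\zeta^{\otimes i}|^2\le\mathbb E_n\|S(\zeta,\cdot,\dots,\cdot)\|^2\le1/r.$$

By Cauchy–Schwarz and duality, every tilted moment satisfies

$$\|\mathbb E_n[w_v\zeta^{\otimes i}]\|\le\eta:=\frac{e^\pi}{\delta\sqrt r}\le2e^\pi10^{-9}<\tfrac12e^{-16}.$$

For $\ell\geq1$, let $\Gamma_\ell$ be the tilted cumulant of $\ell$ copies of $\zeta$. By (1), $\|\Gamma_\ell\|\le a_\ell:=\sum_\sigma(|\sigma|-1)!\,\eta^{|\sigma|}$, where $\sigma$ ranges over the partitions of $[\ell]$. These numbers have generating function

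$$\sum_{\ell\ge1}a_\ell\frac{x^\ell}{\ell!}=-\log\big(1-\eta(e^x-1)\big).$$

At $x=16$ the right-hand side is at most $\log2$. Hence $\|\Gamma_\ell\|\le\ell!\,16^{-\ell}$.

Finally, $G_A(v)=(\bigotimes_{j\in A}M_j)\Gamma_\ell$. Using the symmetry of $\Gamma_\ell$ and then (3),

$$\ell!\sum_{|A|=\ell}\|G_A(v)\|^2\le\sum_{j_1,\dots,j_\ell}\|(M_{j_1}\otimes\dots\otimes M_{j_\ell})\Gamma_\ell\|^2=d^\ell\|\Gamma_\ell\|^2.$$

The claim follows on dividing by $\ell!\binom d\ell\ge(d!)^{\ell/d}\ge(d/e)^\ell$. ∎

*Proof. (Theorem 3)*

The lower bound was proved in Section 4.2. For the rest we take $D_j=1$.

**The mean of $U$.** Expanding $\Phi=\xi+\zeta$ in each argument of the cumulant gives

$$\kappa(P_n)=\sum_{A\subseteq[d]}\Big(I\otimes\bigotimes_{j\notin A}M_j\Big)S_A,\qquad S_A=\operatorname{cum}\big((M_j\zeta)_{j\in A},\xi,\dots,\xi\big).$$

Here $\xi$ appears $m=d-|A|$ times, and $S_A$ is symmetric in those $m$ factors.

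Differentiate $\log\mathbb E_n\exp(v\cdot\xi+\sum_{j\in A}t_j\cdot M_j\zeta)$ once in each $t_j$ at $t=0$. The result is $G_A(v)$. Thus $S_A$ is the $m$th derivative of $G_A$ at zero, and the homogeneous Taylor term of $G_A$ of degree $m$ is $S_A(v^{\otimes m})/m!$, where the brackets denote bilinear contraction in those factors.

By Lemma 2, the homogeneous expansion converges uniformly on $\|v\|\le\rho$. The law of $u$ is invariant under multiplication by a phase, so only the term of degree $m$ contributes to $\mathbb E_u[G_A(\rho\bar u)\otimes u^{\otimes m}]$. Moreover, $N_m\mathbb E_u(uu^*)^{\otimes m}$ is the orthogonal projection onto the symmetric tensors (see Harrow, 2013). Therefore

$$\mathbb E_u\big[G_A(\rho\bar u)\otimes u^{\otimes m}\big]=\frac{\rho^m}{m!\,N_m}S_A.$$

A given set $A$ of size $\ell$ is drawn with probability $p_\ell\,\ell!\,m!/d!$. By the choice of $c$, it follows that $\mathbb EU=\kappa(P_n)$.

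**The size of $U$.** By (3) and the inequality of arithmetic and geometric means,

$$\prod_{j\notin A}\|M_ju\|^2\le(d/m)^m\le e^\ell,$$

where the middle expression is read as one if $m=0$. Also $N_m\le(d+1)^r$. Write $K=7\,d!\,(d+1)^r/(\delta\rho^d)$, which equals $7\Lambda_d/25$. Lemma 2 and $\rho\le\pi$ give

$$\mathbb E\big[\|U\|^2\mid\ell\big]\le p_\ell^{-2}K^2(e\pi/16)^{2\ell}.$$

Since $2^{3/2}(e\pi/16)^2<0.81$, we conclude that

$$\mathbb E\big[2^{\ell/2}\|U\|^2\big]\le2K^2\sum_{\ell\ge0}0.81^\ell\le11K^2\le\Lambda_d^2.\tag{8}$$

In particular, $\|\kappa(P_n)\|\le\Lambda_d$ for every data set. For arbitrary $P$, the law of large numbers applied to each moment in (1) shows that $\kappa(P_n)\to\kappa(P)$ almost surely. Hence $\|\kappa(P)\|\le\Lambda_d$.

**The moments of $W$.** Condition on $(A,u,A',u')$, and carry out all contractions in (5) except those involving the $\gamma_j$. This writes $W$ as $ZZ'$ in the notation of Lemma 1(a). The tensors $S,S'$ have order $|A\cap A'|$, and they satisfy

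$$S\cdot S'=U\cdot U',\qquad\|S\|\|S'\|\le\|U\|\|U'\|.$$

Lemma 1(a) and Cauchy–Schwarz give

$$\mathbb E_\gamma W=U\cdot U',\qquad\mathbb E_\gamma|W|^2\le2^{|A\cap A'|}\|U\|^2\|U'\|^2\le2^{(\ell+\ell')/2}\|U\|^2\|U'\|^2.$$

The two copies are independent and $\kappa(P_n)$ is real, so $\mathbb EW=T_n$. By (8), $\mathbb E|W|^2\le\Lambda_d^4$.

**The running time.** Feature coordinates, a basis of $V$ and the values of $\xi$ and $\zeta$ are obtained from $d+1$ Gram matrices in time $O(dn^3)$. In each draw, the vectors $M_ju$, the weights $w_{\rho\bar u}$ and the scalar variables $y_j\cdot M_j\zeta$ cost $O(dn^2)$.

The first bracket in (5) is the weighted cumulant of these $\ell$ scalars, or a single logarithm if $\ell=0$. By Lemma 1(b) it costs $O(2^\ell d(n+d))$. The second bracket is treated in the same way. Since $\mathbb E2^\ell\le d+1$, the expected time is $O(d^3n^2)$. ∎

*Proof. (Theorem 1(a))*

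We reduce from partitioned subgraph isomorphism. An instance consists of a pattern graph $G$ and a host graph on $\{1,\dots,q\}$, whose vertices are divided into classes indexed by the vertices of $G$. A solution picks one vertex from each class so that every edge of $G$ maps to a host edge.

Counting solutions is #W[1]-hard, since it includes counting cliques (Flum and Grohe, 2004). Under ETH, their existence cannot be decided in time $f(G)\,q^{o(k/\log k)}$, where $k$ is the number of edges of $G$ (Marx, 2010, Section 6). The count is multiplicative over components of $G$, so we may assume that $G$ is connected and $k\geq1$.

**The data.** We first use the kernel $\mathbf 1\{x=y\}$. The $d=2k$ variables are indexed by the incidences $(v,e)$ between vertices and edges of $G$. Call each vertex and each edge of $G$ a *type*, and let $I_t$ be the set of incidences involving the type $t$. Rows of type $t$ vanish outside $I_t$, and are defined as follows.

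- For each host vertex $a$ in class $v$, there is a row of type $v$ equal to $a$ throughout $I_v$.
- For each edge $e=vv'$ and each host edge $aa'$ between the corresponding classes, there is a row of type $e$ with entries $a$ at $(v,e)$ and $a'$ at $(v',e)$.

Fix $J\subseteq[d]$. In the rows of edge type, add $q$ to every nonzero entry in a column outside $J$. Let $N$ be the total number of rows. Given $c_t\in\{0,\dots,2d\}$, take $c_t$ copies of every row of type $t$, and pad with zero rows to $n=2dN$ observations.

**Isolating one term.** By shift invariance we may use the features $\psi(x)=\phi(x)-\phi(0)$. They satisfy $\psi(0)=0$, and $\langle\psi(a),\psi(b)\rangle=1+\mathbf 1\{a=b\}$ for $a,b\ne0$. With $z_t=c_t/n$, the moment on a nonempty block $B$ is

$$\sum_{t:\,B\subseteq I_t}z_t\sum_{x\text{ of type }t}\ \bigotimes_{j\in B}\psi(x_j).$$

So $T_n$ is a polynomial in $(z_t)$ of degree at most $2d$. Its coefficients can be found by interpolation over the choices of $(c_t)$.

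Consider the coefficient of $\prod_tz_t$. A contribution consists of two partitions of $[d]$ whose blocks are labelled by types. Each type is used exactly once in total, and a block labelled $t$ lies in $I_t$.

An incidence $(v,e)$ belongs to one block of each partition, so these two blocks must carry the labels $v$ and $e$. It follows that the block labelled $t$ is all of $I_t$, and that incident types occur in opposite partitions. Since $G$ is connected, one partition consists of the sets $I_v$ and the other of the sets $I_e$. The coefficient is therefore $2\mu(|V(G)|)\mu(k)Z_J$, where

$$Z_J=\sum_{(x^t)}\ \prod_{j=(v,e)\in J}\big(1+\mathbf 1\{x^v_j=x^e_j\}\big).$$

The sum is over all choices of one unmodified row $x^t$ of each type. By inclusion–exclusion,

$$\sum_J(-1)^{d-|J|}Z_J=\sum_{(x^t)}\ \prod_{j=(v,e)}\mathbf 1\{x^v_j=x^e_j\},$$

which is the number of solutions. The number of evaluations of $T_n$ is bounded by a function of $d$, and each has $n=O(dq^2)$.

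**Passing to the Gaussian kernel.** Multiply all entries by $4n$. Each Gaussian Gram entry is then within $e^{-8n^2}$ of $\mathbf 1\{x=y\}$. Expanding the squared norm of (1) and using $n\ge2d$, the two statistics differ by at most

$$d^{2d+1}e^{-8n^2}\le n^{-2d}/10.$$

For the kernel $\mathbf 1\{x=y\}$, the number $n^{2d}T_n$ is an integer. It is thus recovered by rounding from a value of the Gaussian statistic with error at most $n^{-2d}/3$. ∎

*Proof. (Theorem 1(b))*

Given a 3-CNF formula, replace each repeated variable by one copy per occurrence, and tie the copies together with a cycle of implications. This preserves the number of solutions. It gives a formula as in Section 4.1, with $d$ linear in the original number of clauses.

Multiply the data of Section 4.1 by $h=2^{-d^3}$. The Gaussian feature map satisfies $\|\phi'\|=1$ and $\|\phi''\|=\sqrt3$ everywhere. For $|x|\le1$, the vector $h^{-1}(\phi(hx)-\phi(0))$ is therefore within $h$ of $x\phi'(0)$. Expanding multilinearly and applying (2),

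$$\big|\,h^{-d}\sqrt{T_n}-|\kappa_0|\,\big|\le(2d)^dh.$$

By (6), $|\kappa_0|$ is the number of solutions times a known quantity which is at least $(7d)^{-d}$. For large $d$, the first $3d^4$ binary places of $T_n$ thus determine the number of solutions, which is #P-hard to compute (Valiant, 1979).

Furthermore, the lower bound on $T_n$ for satisfiable formulas exceeds the upper bound for unsatisfiable ones by a factor $2^{2d^3-O(d\log d)}$. An approximation within a factor $2^{d^2}$ therefore decides satisfiability. The input has length polynomial in $d$, so the claims under ETH follow. ∎

## References

P. Bonnier, H. Oberhauser, and Z. Szabó. Kernelized cumulants: Beyond kernel mean embeddings. In *NeurIPS*, 2023.

C. Brand, H. Dell, and T. Husfeldt. Extensor-coding. In *STOC*, 2018.

V. Braverman, K.-M. Chung, Z. Liu, M. Mitzenmacher, and R. Ostrovsky. AMS without 4-wise independence on product domains. In *STACS*, 2010.

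R. Curticapean, H. Dell, and D. Marx. Homomorphisms are a good basis for counting small subgraphs. In *STOC*, 2017.

V. Dimant, D. Galicer, and J. T. Rodríguez. The polarization constant of finite dimensional complex spaces is one. *Mathematical Proceedings of the Cambridge Philosophical Society*, 172, 2022.

J. Flum and M. Grohe. The parameterized complexity of counting problems. *SIAM Journal on Computing*, 33(4), 2004.

A. Gretton, O. Bousquet, A. Smola, and B. Schölkopf. Measuring statistical dependence with Hilbert-Schmidt norms. In *ALT*, 2005.

A. W. Harrow. The church of the symmetric subspace. arXiv:1308.6595, 2013.

R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4), 2001.

P. Indyk and A. McGregor. Declaring independence via the sketching of sketches. In *SODA*, 2008.

Z. Liu, R. L. Peach, P. A. M. Mediano, and M. Barahona. Interaction measures, partition lattices and kernel tests for high-order interactions. In *NeurIPS*, 2023.

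Z. Liu, R. L. Peach, and M. Barahona. Permutation-free high-order interaction tests. In *ICML*, 2025.

D. Marx. Can you beat treewidth? *Theory of Computing*, 6, 2010.

N. Pfister, P. Bühlmann, B. Schölkopf, and J. Peters. Kernel-based tests for joint independence. *Journal of the Royal Statistical Society B*, 80(1), 2018.

P. K. Rubenstein, K. P. Chwialkowski, and A. Gretton. A kernel test for three-variable interactions with random processes. In *UAI*, 2016.

D. Sejdinovic, A. Gretton, and W. Bergsma. A kernel test for three-variable interactions. In *NIPS*, 2013.

B. Streitberg. Lancaster interactions revisited. *Annals of Statistics*, 18(4), 1990.

L. G. Valiant. The complexity of enumeration and reliability problems. *SIAM Journal on Computing*, 8(3), 1979.

## A SUPPLEMENTARY MATERIAL

### A.1 GAUSSIAN CONTRACTIONS AND SCALAR CUMULANTS

*Proof. (Lemma 1)* (a) The two identities follow from $\mathbb E\gamma_j\gamma_j^*=I$ and independence. For any matrix $F$,

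$$\mathbb E\|F\gamma\|^4=(\operatorname{tr}F^*F)^2+\operatorname{tr}\big((F^*F)^2\big)\le2\|F\|^4.$$

Applying this conditionally to each of the $s$ contractions gives the fourth moment bound.

(b) The cumulant is symmetric and multilinear. Writing $Y_J=\sum_{j\in J}Y_j$, polarisation gives

$$\operatorname{cum}(Y_1,\dots,Y_s)=\frac1{s!}\sum_{J\subseteq[s]}(-1)^{s-|J|}\operatorname{cum}(Y_J,\dots,Y_J).$$

For each $J$, the moments $m_1,\dots,m_s$ of $Y_J$ cost $O(ns)$. Its cumulants then follow in time $O(s^2)$ from the recursion $c_i=m_i-\sum_{a=1}^{i-1}\binom{i-1}{a-1}c_am_{i-a}$. ∎

### A.2 CONTROL OF TYPE I AND TYPE II ERRORS

*Proof. (Lemma 3)* Formula (1) defines $\kappa$ as a polynomial map of degree at most $d$ on finite signed measures. Markov's inequality for polynomials states that $\max|f'|\le2d^2\max|f|$ on $[0,1]$ when $f$ has degree at most $d$. It extends to Hilbert space valued polynomials by pairing with unit vectors.

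Let $Q,\nu,\nu'$ be probability measures. Applying this inequality on the segments from $Q$ to $\nu$ and from $Q$ to $\nu'$, together with Theorem 3, gives

$$\|\mathrm D\kappa(Q)[\nu-\nu']\|\le4d^2\Lambda_d.$$

The expression inside the norm is again a polynomial in $Q$ of degree at most $d$. Repeating the argument,

$$\|\mathrm D^2\kappa(Q)[\nu-\nu',\nu-\nu']\|\le16d^4\Lambda_d.$$

Let $\nu_i$ be the point mass at the $i$th observation, and put $Q_i=P+n^{-1}\sum_{a\le i}(\nu_a-P)$. These are probability measures, with $Q_0=P$ and $Q_n=P_n$. Taylor's theorem on each step gives

$$\Big\|\kappa(P_n)-\kappa(P)-\frac1n\sum_{i=1}^n\mathrm D\kappa(Q_{i-1})[\nu_i-P]\Big\|\le\frac{8d^4\Lambda_d}{n}.$$

The summands are martingale differences, and hence orthogonal in $L^2$. With $y=d^2/\sqrt n$, the $L^2$ norm of $\kappa(P_n)-\kappa(P)$ is thus at most $(4y+8y^2)\Lambda_d$. If $y\le1/2$, this is at most $8y\Lambda_d$. If $y>1/2$, the trivial bound $2\Lambda_d$ gives the same conclusion. ∎

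*Proof. (Theorem 4)* The running time follows from Theorem 3. The same theorem gives, conditionally on the data,

$$\mathbb E\big(\hat S-\sqrt{T_n}\big)^2\le\mathbb E|\hat T-T_n|\le\Lambda_d^2/n.$$

Combining this with Lemma 3,

$$\mathbb E\big(\hat S-\|\kappa(P)\|\big)^2\le(8d^2+1)^2\Lambda_d^2/n\le\alpha\tau^2.$$

If $\kappa(P)=0$ or $\|\kappa(P)\|\ge2\tau$, an error requires $|\hat S-\|\kappa(P)\||\ge\tau$. This has probability at most $\alpha$. For fixed $P$, we have $\tau\to0$ and $\hat S\to\|\kappa(P)\|$ in probability, which gives consistency. ∎

### A.3 LOWER BOUND ON THE SEPARATION

*Proof. (Theorem 5)* Choose $p$ attaining the maximum in (7), and points with

$$\prod_j\|\phi_j(x_j^1)-\phi_j(x_j^0)\|\ge\tfrac12\prod_jD_j.$$

Let $C\sim\text{Bernoulli}(p)$, and given $C$ let $Y\sim\text{Bernoulli}(1/2+bC)$. Let $P^{(b)}$ be the law of $(x_1^C,\dots,x_{d-1}^C,x_d^Y)$. Then $P^{(0)}$ factorises.

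The variable $Y-1/2-bC$ has conditional mean zero given $C$, so (1) gives $\operatorname{cum}(C,\dots,C,Y)=b\,c_d(p)$. With $b=1/(4\sqrt n)$, it follows that

$$\|\kappa(P^{(b)})\|\ge R_d/(8d\sqrt n).$$

The Kullback–Leibler divergence of $P^{(b)}$ from $P^{(0)}$ is at most their $\chi^2$ divergence, which is at most $4b^2$. By Pinsker's inequality, the laws of the two samples are within $8^{-1/2}$ in total variation. A test of level at most $1/4$ under $P^{(0)}$ therefore has power at most $1/4+8^{-1/2}<3/4$ under $P^{(b)}$. ∎
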